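\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\proofpart}[1]{\par\medskip\noindent\textbf{#1}\enspace}

\title{\bfseries Fair Division with Nearly Additive Valuations:\\
Breaking Ties Can Make EF1 and PO Incompatible}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Additive valuations over indivisible goods always admit an allocation that is envy-free up to one good (EF1) and Pareto optimal (PO). We show that this guarantee survives all sufficiently small nonadditive perturbations of positive values for two agents, but for no larger number. For every $n\ge3$, we construct a positive additive instance in which merely breaking ties between bundles leaves no EF1 and PO allocation. The resulting preferences have strictly increasing submodular representations of arbitrarily small curvature. The set of goods does not depend on the curvature; for three agents it has size $401$.

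More generally, suppose that the marginal value of each good is positive and varies by a factor of at most $1+\eps$, where $0<\eps\le1$. For fixed $n\ge2$, the smallest instance with no EF$k$ and PO allocation has $\Theta(k/\eps)$ goods, except when $k=1$ and $n\ge3$, where its size is bounded. Finally, for every fixed $n\ge2$, $k$ and $\eps$, deciding whether an EF$k$ and PO allocation exists is $\Sigma_2^p$-complete for succinctly represented submodular valuations with all marginal values in $[1,1+\eps]$.
\end{abstract}

\section{Introduction}

A basic theorem of fair division, due to Caragiannis et al.~\cite{CKMPSW}, states that agents with additive valuations can always divide indivisible goods in a way that is both \emph{envy-free up to one good} (EF1) and \emph{Pareto optimal} (PO). Additivity is usually only an approximation of what agents want. It therefore matters how much interaction between goods the theorem can tolerate.

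Mackenzie and Suzuki~\cite{MS26} and Chandramouleeswaran and Nimbhorkar~\cite{CN26} showed that the theorem fails for submodular valuations. In their examples, a good can lose all of its marginal value. Teh~\cite{Teh26} showed that strictly positive marginals do not repair the theorem, and that a two-agent counterexample then needs exactly eight goods. That example is still far from additive: the marginal value of a single good ranges from $1$ to $25$. This leads to a quantitative question.
\begin{quote}
\emph{If every good always retains almost all of its value, must an EF1 and PO allocation exist?}
\end{quote}
The weakest positive answer would let the meaning of ``almost all'' depend on the numbers of agents and goods, and even on the additive instance being perturbed.

Our main result is that even this answer is false for every $n\ge3$. We give an additive instance with positive values, together with a way of breaking ties between bundles, for which every EF1 allocation is Pareto dominated. No strict preference of any agent is reversed. The new preferences can be represented by submodular valuations whose marginals are arbitrarily close to the additive ones. Thus no open set of valuation profiles that contains all positive additive profiles on these goods guarantees EF1 and PO.

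Our second result shows that this instability is specific to EF1 with at least three agents. Call a valuation \emph{$\eps$-additive} if the marginal values of each good are positive and lie within a factor $1+\eps$ of one another. For fixed $n$ and $0<\eps\le1$, the least number of goods in an $\eps$-additive instance with no EF$k$ and PO allocation is as follows.
\begin{center}
\begin{tabular}{lcc}
\toprule
 & $k=1$ & $k\ge2$\\
\midrule
$n=2$ & $\Theta(1/\eps)$ & $\Theta(k/\eps)$\\
$n\ge3$ & $\Theta(1)$ & $\Theta(k/\eps)$\\
\bottomrule
\end{tabular}
\end{center}
The hidden constants depend only on $n$. The existence results behind this table do not assume submodularity, while all the counterexamples are submodular.

Our third result concerns complexity. Teh~\cite{Teh26} asked whether deciding the existence of an EF1 and PO allocation is NP-hard for three strictly increasing submodular valuations. In the same model of succinctly described valuations, we show that it is $\Sigma_2^p$-complete for every fixed $n\ge2$, even if all marginal values lie in $[1,1+\eps]$.

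Section~\ref{sec:three} gives the three-agent counterexample, and Section~\ref{sec:many} treats four or more agents. Section~\ref{sec:exist} contains the existence results. Section~\ref{sec:hard} proves the matching bounds and the hardness result.

\subsection{Related Work}

EF1 originates in work of Lipton et al.~\cite{LMMS} and Budish~\cite{Budish}. For additive valuations, EF1 and PO can be obtained from Nash welfare~\cite{CKMPSW} or from market equilibria~\cite{BKV}. They are also compatible for matroid-rank valuations~\cite{BCIZ} and their common-weight generalization~\cite{MS26}. The stronger notion EFX can conflict with PO already for positive additive valuations~\cite{MRT26}.

The closest negative results are those of~\cite{MS26,CN26,Teh26}. Chandramouleeswaran and Nimbhorkar also show that $4k+2$ goods are necessary and sufficient for EF$k$ and PO to conflict for two submodular agents when zero marginals are allowed. They prove that EF1 and PO are compatible for one submodular agent together with identical additive agents. For divisible goods, the conflict between envy-freeness and efficiency under nonconvex preferences goes back to Varian~\cite{Varian}.

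Konev et al.~\cite{KPKP26} study infinitesimal changes to one value in an additive profile, and count the goods that must move to restore EF1. Their perturbed profiles remain additive, so EF1 and PO allocations continue to exist.

Deciding whether an exactly envy-free and PO allocation exists is $\Sigma_2^p$-complete in several settings~\cite{BL08,KBKZ,BT26}. For EF1 and PO with three submodular agents, NP-hardness was shown in~\cite{CN26}, and Teh~\cite{Teh26} confined the zero marginals to eight agent--good pairs.

\section{Preliminaries}

There are $n\ge2$ agents, indexed modulo $n$, and a set $M$ of $m$ goods. Agent $i$ has a valuation $v_i:2^M\to\mathbb R_{\ge0}$ with $v_i(\varnothing)=0$. An \emph{allocation} $X=(X_1,\dots,X_n)$ is a partition of $M$ into possibly empty bundles. We write $S+g$ and $S-g$ for adding and deleting a good, and $v(g\mid S)=v(S+g)-v(S)$ for $g\notin S$. A valuation is \emph{strictly increasing} if all these marginals are positive. It is \emph{submodular} if $v(g\mid S+h)\le v(g\mid S)$ for all $S$ and all distinct $g,h\notin S$.

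\begin{definition}[EF$k$ and PO]
An allocation $X$ is \emph{EF$k$} if, for all $i\ne j$, there is a set $K\subseteq X_j$ with $|K|\le k$ and $v_i(X_i)\ge v_i(X_j\setminus K)$. An allocation $X'$ \emph{Pareto dominates} $X$ if $v_i(X_i')\ge v_i(X_i)$ for all $i$ and some inequality is strict. An undominated allocation is \emph{PO}.
\end{definition}

\begin{definition}[Nearly additive valuations]
An additive valuation $w$ is \emph{positive} if $w(g)>0$ for every good $g$. A valuation $v$ is a \emph{tie-breaking} of $w$ if $w(S)<w(T)$ implies $v(S)<v(T)$. It is \emph{$\eps$-additive} if, for some positive additive $w$,
\[
w(g)\le v(g\mid S)\le(1+\eps)w(g)\qquad\text{for all $S$ and all }g\notin S.
\]
\end{definition}

A strictly increasing submodular valuation is $\eps$-additive exactly when its total curvature~\cite{CC84}, namely $1-\min_g v(g\mid M-g)/v(g\mid\varnothing)$, is at most $\eps/(1+\eps)$.

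Both EF$k$ and PO depend only on how each agent ranks the bundles. We may therefore impose submodularity at the end of a construction by applying a concave transformation. The following lemma is a quantitative form of an idea of Chambers and Echenique~\cite{CE09}.

\begin{lemma}\label{lem:concave}
Suppose that all marginals of $v$ are at least $\beta>0$, and that $v(g\mid S+h)-v(g\mid S)\le\gamma$ always holds, where $\gamma\ge0$. Put $\mu=\gamma/(2\beta^2)$ and assume that $\theta=4\mu v(M)<1$. Then $\tilde v=v-\mu v^2$ is submodular, ranks bundles as $v$ does, and satisfies
\[
(1-\theta)\,v(g\mid S)\le\tilde v(g\mid S)\le v(g\mid S).
\]
\end{lemma}

\begin{proof}
The derivative of $\psi(x)=x-\mu x^2$ lies in $[1-\theta,1]$ on $[0,2v(M)]$. This gives the last two claims. For submodularity, put $x=v(S)$, $y=v(g\mid S)$ and $z=v(h\mid S)$. Then $x+y+z\le2v(M)$ and $v(S+g+h)\le x+y+z+\gamma$. Hence
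\[
\tilde v(S+g+h)\le\psi(x+y+z)+\gamma=\tilde v(S+g)+\tilde v(S+h)-\tilde v(S)-2\mu yz+\gamma,
\]
and $2\mu yz\ge\gamma$.
\end{proof}

\section{A Three-Agent Counterexample by Breaking Ties}\label{sec:three}

The idea is to use an additive instance in which many allocations give the same utilities. Among these, the tie-breaking favors allocations in which one agent collects a large set of small goods, so that another agent envies her even after a deletion. The natural repair is to give that set, less one good, to the envious agent. A gap in the subset sums of the remaining goods makes this repair violate EF1 as well.

We begin with a setup that is shared with Section~\ref{sec:many}.

\proofpart{Sizes and bonuses.}
Each good has a positive integer \emph{size} $p(g)$, extended additively to bundles. Goods of size $1$ are \emph{units}, and the other goods are \emph{blocks}. Each agent \emph{approves} some goods, and $\alpha_i(S)$ is the total size of the goods in $S$ that agent $i$ approves. Put $\delta=1/(2m)$ and define a positive additive valuation by
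\[
w_i(g)=\begin{cases}p(g)&\text{if $i$ approves $g$,}\\ \delta&\text{otherwise.}\end{cases}
\]
Given a \emph{bonus} function $f_i:2^M\to\{0,1,2\}$ with $f_i(\varnothing)=0$, let
\begin{equation}\label{eq:val}
v_i=w_i+\eta f_i,\qquad 0<\eta\le\delta/4.
\end{equation}
The \emph{size vector} of an allocation $X$ is $(p(X_1),\dots,p(X_n))$. An allocation is \emph{clean} if every good goes to an agent who approves it.

\proofpart{Pools and cuts.}
For each $j$ there is a \emph{pool} $A_j$ of goods, approved by exactly the agents $j-1$ and $j$. It consists of $\sigma_j$ units and some blocks of size $\lambda_j>\sigma_j$. Thus its total size $a_j$ is congruent to $\sigma_j$ modulo $\lambda_j$. A \emph{cut} of $A_j$ is an integer $s_j\in[0,a_j]$. It is \emph{feasible} if $(s_j\bmod\lambda_j)\le\sigma_j$. A feasible cut is carried out by giving agent $j-1$ exactly $\lfloor s_j/\lambda_j\rfloor$ blocks and $s_j\bmod\lambda_j$ units of $A_j$. She receives size $s_j$, and agent $j$ receives the rest, of size $a_j-s_j$.

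\proofpart{The instance.}
Let $n=3$ and $t=251$. There is a set $C$ of $t-3=248$ units approved by everyone, and there are three pools:
\[
\begin{array}{c|ccccc}
j&\sigma_j&\lambda_j&\text{number of blocks}&a_j&t+11-a_j\\ \hline
1&62&72&1&134&128\\
2&54&64&2&182&80\\
3&30&40&4&190&72
\end{array}
\]
This gives $401$ goods. The table shows that
\begin{equation}\label{eq:three}
p(M)=3t+1,\qquad \sigma_j=\lambda_j-10,\qquad \lambda_{j+1}\text{ divides }t+11-a_j.
\end{equation}
Fix a set $Y_j$ of four units in $A_j$, and put $Z_j=C\cup Y_j$. The set $Z_j$ consists of $t+1$ units. Call $S$ \emph{tempting} for agent $i$ if $|S\cap Z_{i+1}|\ge t$, and let $f_i(S)=2$ in this case. For any other bundle, let $f_i(S)=1$ if at least one of the following holds, and $f_i(S)=0$ otherwise:
\begin{enumerate}[label=(\alph*),itemsep=0.1em]
\item $Z_i\subseteq S$;
\item $C\subseteq S$ and $p(S)\ge t+11$;
\item $S$ is nonempty and disjoint from $C$, and either $p(S)\le t$ or $S\cap Y_{i+1}\ne\varnothing$.
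\end{enumerate}

\begin{theorem}\label{thm:three}
The valuations $v_1,v_2,v_3$ are tie-breakings of positive additive valuations on $401$ goods, and they admit no EF1 and PO allocation. For every $\eps>0$, the same preferences are represented by integer-valued, submodular, $\eps$-additive valuations.
\end{theorem}

We first record what follows from the setup alone.

\begin{lemma}\label{lem:setup}
Valuations of the form~\eqref{eq:val}, for any number of agents, have the following properties.
\begin{enumerate}[label=\textup{(\roman*)},itemsep=0.1em]
\item If $X$ is EF1 and $X_j\ne\varnothing$, then for every $i$ there is a good $g\in X_j$ with $\alpha_i(X_i)\ge\alpha_i(X_j-g)$.
\item Let $X'$ be a clean allocation with the same size vector as $X$. If $f_i(X'_i)\ge f_i(X_i)$ for all $i$, with some inequality strict, then $X'$ Pareto dominates $X$.
\item Each $v_i$ is a tie-breaking of $w_i$. For every $\eps>0$, it ranks bundles as some integer-valued, submodular, $\eps$-additive valuation does.
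\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) holds because $\alpha_i$ is integer-valued and $\alpha_i\le v_i<\alpha_i+1$. Part (ii) holds because $w_i(X_i)\le p(X_i)=w_i(X'_i)$.

For (iii), the values of $w_i$ are multiples of $\delta$, while $0\le\eta f_i<\delta$. Thus $v_i$ ranks bundles lexicographically by $(w_i,f_i)$, whatever the choice of $\eta$. Its marginals differ from those of $w_i$ by at most $2\eta$. For small $\eta$, Lemma~\ref{lem:concave} applies with $\beta=\delta/2$ and $\gamma=4\eta$. As $\eta\to0$, every marginal $\tilde v_i(g\mid S)$ tends to $w_i(g)>0$. Take a sufficiently small rational $\eta$ and clear denominators.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
By Lemma~\ref{lem:setup}(iii), only nonexistence remains to be proved. Let $X$ be EF1, with size vector $(u_1,u_2,u_3)$. We show that all bonuses in $X$ are at most $1$ and that one of them is $0$. We then build a clean allocation with the same size vector in which all bonuses are at least $1$. By Lemma~\ref{lem:setup}(ii), it dominates $X$.

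\proofpart{No agent has bonus $2$.}
Suppose that $X_i$ is tempting for $i$, and put $j=i+1$ and $h=i+2$. Let $L$ be the total size of the blocks of $A_h$ held by agent $j$, and let $L^*=t+11-a_j$. Both are multiples of $\lambda_h$.

Suppose first that $L\le L^*-\lambda_h$. Agent $j$ approves $C\cup A_j\cup A_h$, and agent $i$ holds at least $t$ units of $C\cup A_j$. Therefore
\[
\alpha_j(X_j)\le(a_j-3)+\sigma_h+L^*-\lambda_h=t-2.
\]
But $\alpha_j(X_i-g)\ge t-1$ for every $g$, contrary to Lemma~\ref{lem:setup}(i).

Suppose instead that $L\ge L^*$. Agent $i$ holds all but at most one good of $C$. Since $a_1+a_2+a_3=2t+4$,
\[
\alpha_h(X_h)\le1+a_h+a_i-L^*=t-6.
\]
But $\alpha_h(X_i-g)\ge|C|-2=t-5$ for every $g$, again a contradiction.

\proofpart{Some agent has bonus $0$.}
Otherwise all three bonuses equal $1$. An agent $i$ who holds a good of $C$ then satisfies (a) or (b), and so holds all of $C$.

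If she satisfies (b), the other two bundles have total size at most $2t-10$, so one has size at most $t-5$. Its owner approves at least $|C|-1=t-4$ goods of $X_i-g$ for every $g$. This contradicts Lemma~\ref{lem:setup}(i).

If she satisfies (a), then $X_{i-1}$ is disjoint from $C\cup Y_i$. Its bonus must come from (c), which forces $u_{i-1}\le t$. For every $g$, the bundle $X_i-g$ contains at least $t$ goods of $Z_i$ and is therefore tempting for agent $i-1$. Hence
\[
v_{i-1}(X_{i-1})\le t+\eta<t+2\eta\le v_{i-1}(X_i-g),
\]
contrary to EF1.

\proofpart{The form of the improvement.}
We give $C$ to one agent $i$, called the \emph{holder}, and cut the three pools. Put $d_i=u_i-|C|$ and $d_l=u_l$ for $l\ne i$. The size vector is preserved exactly when
\begin{equation}\label{eq:cuts3}
d_l=a_l-s_l+s_{l+1}\qquad(l=1,2,3).
\end{equation}
Since $\sum_l d_l=\sum_l a_l$, any two of these equations imply the third. So integer solutions exist, and adding a constant to all $s_l$ gives another solution.

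Call a cut $s_l$ \emph{proper} if $1\le(s_l\bmod\lambda_l)\le\sigma_l$. Exactly ten residues are not proper. Unless stated otherwise, agent $l-1$ takes her units of $A_l$ from $Y_l$ first. If all cuts are proper, both agents other than the holder then satisfy (c).

\proofpart{Case 1: every $u_l$ is at most $t+10$.}
Then every $u_l$ is at least $t-19$. Since the sizes sum to $3t+1$, there is an index $j$ with $u_{j-1}\le t<u_j$. If $u_{j+1}\le t+1$, put $i=j$ and $r=0$. Otherwise $u_{j+2}\le t-2$, and we put $i=j+1$ and $r=3$. In both situations,
\[
u_i\ge t+1\qquad\text{and}\qquad u_{i+1}\le t+1-r.
\]
With holder $i$, a solution of~\eqref{eq:cuts3} is
\[
s_i=a_i-(u_i-t+3-r),\qquad s_{i+1}=r,\qquad
s_{i+2}=(t+1-a_{i+1})-(t+1-r-u_{i+1}).
\]
The number $t+1-a_{i+1}$ lies in $[0,a_{i+2}]$, and by~\eqref{eq:three} it is congruent to $\sigma_{i+2}$ modulo $\lambda_{i+2}$. The two subtracted quantities lie in $[1,13]$ and $[0,20]$, respectively. Since every $\sigma_l$ is at least $30$, both $s_i$ and $s_{i+2}$ are proper cuts.

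If $r=3$, all cuts are proper. The holder receives $C$ and three goods of $Y_{i+1}$, so her bundle is tempting.

If $r=0$, the holder receives $u_i-t+3\ge4$ units of $A_i$. Here we depart from the default and let these include $Y_i$, so that she satisfies (a). Agent $i+1$ receives a good of $Y_{i+2}$, and agent $i-1$ has size at most $t$. Both satisfy (c).

\proofpart{Case 2: some $u_l$ is at least $t+11$.}
Let the holder $i$ maximize $u_i$. She will satisfy (b), so it suffices to find three proper cuts.

By Lemma~\ref{lem:setup}(i), $3\alpha_l(X_l)$ is at least $\alpha_l(M)$ minus the sizes of the two largest goods that $l$ approves. For $l=1,2,3$, these bounds are
\[
564-136=428,\qquad 620-128=492,\qquad 572-112=460.
\]
Thus every $u_l$ is at least $143$. As the sizes sum to $754$, we get $14\le d_i\le220$, and $143\le d_l\le305$ for $l\ne i$. Since $a_l+a_{l+1}\ge316$,
\begin{equation}\label{eq:room}
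11\le d_l\le a_l+a_{l+1}-11\qquad(l=1,2,3).
\end{equation}

Take the solution of~\eqref{eq:cuts3} with $\min_l s_l=s_h=0$, and let $e=\min_l(a_l-s_l)=a_j-s_j$. According as $h=j$, $h=j+1$ or $h=j-1$, the number $e$ equals $a_j$, $d_j$ or $a_h+a_{h+1}-d_h$. So $e\ge11$ by~\eqref{eq:room}. For each $r\in\{0,\dots,e\}$, the numbers $s_l+r$ are cuts satisfying~\eqref{eq:cuts3}.

If $e\ge30$, each cut fails to be proper for at most ten of the $31$ values $r=0,\dots,30$. Some value therefore makes all three proper.

If $e<30$, then $h\ne j$. For every $r\in\{1,\dots,e\}$, the cuts $s_h+r=r$ and $s_j+r=a_j-(e-r)$ are proper. The third cut excludes at most ten of these $e\ge11$ values. This completes the proof.
\end{proof}

\section{Counterexamples for Four or More Agents}\label{sec:many}

One cannot simply add agents with private goods to the preceding instance. When all values are positive, a new agent can absorb a spare unit, and taking it back makes her worse off. We instead place all agents on a cycle. The arithmetic is less explicit, but the bonuses become simpler and give an additional property.

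Following Akrami et al.~\cite{AACGMM}, call $v$ \emph{MMS-feasible} if $\min\{v(S),v(S')\}\le\max\{v(T),v(T')\}$ whenever $(S,S')$ and $(T,T')$ are partitions of the same set.

\begin{theorem}\label{thm:many}
For every $n\ge4$, there are MMS-feasible tie-breakings of $n$ positive additive valuations that admit no EF1 and PO allocation. For every $\eps>0$, the same preferences are represented by integer-valued, submodular, $\eps$-additive valuations.
\end{theorem}

\begin{proof}
We use valuations of the form~\eqref{eq:val}, so Lemma~\ref{lem:setup} applies.

\proofpart{Construction.}
Put $G=7n$ and $D=n^2G$. Choose distinct primes $\lambda_1,\dots,\lambda_n>3D$, and set
\[
\sigma_j=\lambda_j-G>2D,\qquad\Lambda=\lambda_1\cdots\lambda_n,\qquad t=8\Lambda.
\]
Choose integers $a_1,\dots,a_n\in[\Lambda,2\Lambda)$ such that, for each $j$, the following hold modulo $\lambda_j$:
\begin{equation}\label{eq:crt}
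\begin{aligned}
a_j&\equiv-G,\\
a_{j-1}&\equiv G-3(n-1),\\
a_{j-1}+\dots+a_{j-q}&\equiv-D\qquad(2\le q\le n-2),\\
a_1+\dots+a_n&\equiv-3(n-1).
\end{aligned}
\end{equation}
For fixed $j$, these conditions successively prescribe the residues of $a_j,a_{j-1},\dots,a_{j-n+1}$. The Chinese remainder theorem therefore provides such integers.

The goods form the following pairwise disjoint sets:
\begin{itemize}[itemsep=0.1em]
\item a set $C$ of $t-2$ units, approved by everyone;
\item for each $j$, a set $Y_j$ of three units, approved by everyone except agent $j+1$;
\item for each $j$, a pool $A_j$ of total size $a_j$, with $\sigma_j$ units and with blocks of size $\lambda_j$;
\item a set $B$ of blocks of size $\Lambda$, approved by everyone.
\end{itemize}
The pools exist by the first line of~\eqref{eq:crt}. By its last line and the choice of $t$, we can choose $|B|$ so that $p(M)=nt+1$.

Put $Z_j=C\cup Y_j$, a set of $t+1$ units. Call $S$ \emph{tempting} for $i$ if $|S\cap Z_l|\ge t$ for some $l\notin\{i-1,i\}$. For such $l$, agents $i$ and $i+1$ both approve all of $Z_l$. Define
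\[
f_i(S)=\begin{cases}
2&\text{if $S$ is tempting for $i$,}\\
1&\text{if $S$ is not tempting for $i$ and $Z_i\subseteq S$,}\\
0&\text{otherwise.}
\end{cases}
\]

\proofpart{MMS-feasibility.}
Let $(S,S')$ and $(T,T')$ partition the same set, with $w_i(T)\ge w_i(T')$. A bundle with positive bonus misses at most one good of $C$, so we may assume that $f_i(S')=0$. If $w_i(S')\le w_i(T)$, then $v_i(S')\le v_i(T)$. Otherwise $w_i(S)<w_i(T')$, and so $v_i(S)<v_i(T')$. Thus $v_i$ is MMS-feasible.

From now on, let $X$ be an EF1 allocation with size vector $(u_1,\dots,u_n)$.

\proofpart{No agent has bonus $2$.}
Suppose that $X_i$ is tempting for $i$, and put $j=i+1$. Let $L$ be the total size of the blocks of $A_{j+1}\cup B$ held by $j$, and put $L^*=t+G-3(n-1)-a_j$. Both are multiples of $\lambda_{j+1}$, by~\eqref{eq:crt}.

Agent $j$ approves $t-2+3(n-1)$ goods of $C\cup Y_1\cup\dots\cup Y_n$, and agent $i$ holds at least $t$ of them. If $L\le L^*-\lambda_{j+1}$, then
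\[
\alpha_j(X_j)\le3(n-1)-2+a_j+\sigma_{j+1}+L^*-\lambda_{j+1}=t-2,
\]
whereas $\alpha_j(X_i-g)\ge t-1$ for every $g$.

If $L\ge L^*$, consider the $n-2$ agents other than $i$ and $j$. They approve nothing in $A_j$, so
\[
\sum_{h\ne i,j}\alpha_h(X_h)\le nt+1-t-a_j-L^*=(n-2)t-4n-2<(n-2)(t-4).
\]
One of them has $\alpha_h(X_h)<t-4$, whereas $\alpha_h(X_i-g)\ge|C|-2=t-4$ for every $g$. Both cases contradict Lemma~\ref{lem:setup}(i).

\proofpart{Reproducing the size vector.}
The set $C\cup B$ has size greater than $n(t-3-2\Lambda)$. Some bundle contains at least a $1/n$ share of this size, and every good has size at most $\Lambda$. Lemma~\ref{lem:setup}(i) gives
\begin{equation}\label{eq:large}
u_l\ge t-3-3\Lambda\ge4\Lambda+3n\qquad\text{for every }l.
\end{equation}

Fix a holder $i$ with $u_i\ge t+1$, a number $\rho\in\{0,2\}$, and an integer $r$ with $0\le r\le\min\{nG,u_i-t-1\}$. Give agent $i$ the set $C$, together with $3-\rho$ goods of $Y_i$ and $\rho$ goods of $Y_{i+1}$. Give the rest of $Y_i$ to agent $i-1$, and all remaining goods of $Y_1\cup\dots\cup Y_n$ to agent $i+1$. Every recipient approves her goods. The holder's final bonus will be at least $1$ if $\rho=0$, and will be $2$ if $\rho=2$. The sizes assigned so far are
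\[
c_i=t+1,\qquad c_{i+1}=3(n-1)-\rho,\qquad c_{i-1}=\rho,\qquad c_l=0\ \text{ otherwise}.
\]

Put $s_{i+1}=r$, and choose the other cuts $s_j\in(a_j-\Lambda,a_j]$ so that
\begin{equation}\label{eq:cutsn}
u_l\equiv c_l+a_l-s_l+s_{l+1}\pmod\Lambda\qquad\text{for every }l.
\end{equation}
The congruences for $l\ne i$ determine these cuts one after another. The congruence for $l=i$ follows by summation. Each cut has the form $r+\text{constant}$ modulo $\Lambda$.

For $l\ne i$, the right side of~\eqref{eq:cutsn} is at most $u_l$, by~\eqref{eq:large}. The same holds for $l=i$, since $a_i-s_i$ is the least nonnegative residue of $u_i-t-1-r\ge0$. Consequently, if all cuts are feasible, the blocks of $B$ make up the differences exactly. We then obtain a clean allocation with size vector $(u_1,\dots,u_n)$.

We claim that all cuts can be made feasible in each of the following situations:
\begin{enumerate}[label=(R\arabic*),leftmargin=3em,itemsep=0.1em]
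\item $u_i>t+nG$;
\item every $u_l$ is at most $t+nG$, and $u_{i+1}\le t-\rho$.
\end{enumerate}
In (R1), each of the $n$ cuts is infeasible for at most $G-1$ of the values $r=0,\dots,nG$. Some value of $r$ therefore works.

In (R2), take $r=0$, so that $s_{i+1}$ is feasible. The numbers $u_l-t$ sum to $1$. Their sum over any proper subset of the agents therefore has absolute value at most $(n-1)nG$. By~\eqref{eq:crt} and~\eqref{eq:cutsn},
\begin{align*}
s_i&\equiv\sigma_i-(u_i-t-1)&&\pmod{\lambda_i},\\
s_{i+2}&\equiv\sigma_{i+2}-(t-\rho-u_{i+1})&&\pmod{\lambda_{i+2}},\\
s_{i+1+q}&\equiv D-c_{i+1}+\sum_{h=1}^{q}(u_{i+h}-t)&&\pmod{\lambda_{i+1+q}}\qquad(2\le q\le n-2).
\end{align*}
In the first two lines, the subtracted quantity lies in $[0,D]$. In the third, the right side lies in $[0,2D]$. As every $\sigma_j$ exceeds $2D$, all cuts are feasible.

\proofpart{Pareto domination.}
Suppose first that all bonuses in $X$ are zero. Take $\rho=0$. If some $u_i$ exceeds $t+nG$, apply (R1). Otherwise choose $i$ with $u_{i+1}\le t<u_i$, which exists because the sizes sum to $nt+1$, and apply (R2). The holder gains a positive bonus, so $X$ is dominated by Lemma~\ref{lem:setup}(ii).

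Suppose now that some agent $i$ has bonus $1$. Then $Z_i\subseteq X_i$, and all other bonuses are zero. Lemma~\ref{lem:setup}(i) gives $u_l\ge|C|-1=t-3$ for all $l$. Hence every $u_l$ is at most $t+1+3(n-1)\le t+nG$.

For $h\notin\{i,i+1\}$ and every $g$, the bundle $X_i-g$ is tempting for $h$, so $v_h(X_i-g)>t$. Since $v_h(X_h)\le u_h$, EF1 forces $u_h\ge t+1$. Together with $u_i\ge t+1$, this gives
\[
u_{i+1}\le nt+1-(n-1)(t+1)=t+2-n\le t-2.
\]
Thus (R2) applies to the same agent $i$ with $\rho=2$. Her bonus rises from $1$ to $2$, and $X$ is again dominated.
\end{proof}

\section{Existence for Two Agents and for Two Deletions}\label{sec:exist}

We next show that neither counterexample has an analogue for two agents or for EF2. The first proof combines the violation threshold of Teh~\cite{Teh26} with cut-and-choose.

\begin{theorem}\label{thm:two}
Let $n=2$, and let $v_2$ be strictly increasing. Suppose that $v_1$ is a tie-breaking of a positive additive valuation, or is $\eps$-additive with $2\eps m\le1$. Then an EF1 and PO allocation exists.
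\end{theorem}

\begin{proof}
The case $m\le1$ is trivial, so let $m\ge2$. Call $S\ne M$ \emph{violating} for agent $i$ if $v_i(S)<v_i(T-g)$ for every $g\in T=M\setminus S$. The empty set is violating. Let $\tau_i$ be the largest value that $i$ assigns to a violating bundle.

Let $w$ be the additive valuation associated with $v_1$. We claim that $w(R)\ge w(M)/2$ implies $v_1(R)>\tau_1$. Let $S$ be violating for agent $1$, put $T=M\setminus S$, and choose $g\in T$ with maximum $w(g)$. If $v_1$ is a tie-breaking of $w$, then $w(S)\le w(T-g)<w(T)$. So $w(S)<w(R)$ and $v_1(S)<v_1(R)$. If $v_1$ is $\eps$-additive with $2\eps m\le1$, then
\[
v_1(S)\le(1+\eps)\min\Bigl\{w(S),\frac{m-1}{m}\,w(T)\Bigr\}
\le(1+\eps)\frac{m-1}{2m-1}\,w(M)<\frac{w(M)}2\le v_1(R).
\]
This proves the claim.

Now take a violating bundle $S$ of value $\tau_2$ for agent $2$, and a good $g\in T=M\setminus S$. Agent $2$ values both $S+g$ and $T-g$ above $\tau_2$. Give agent $1$ whichever has larger $w$-value, and give agent $2$ the other. Both agents are above their thresholds. They remain so under Pareto improvements, which lead to a PO allocation. Neither bundle in that allocation is violating, so it is EF1.
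\end{proof}

The second proof adapts the Nash welfare argument of Caragiannis et al.~\cite{CKMPSW}.

\begin{theorem}\label{thm:nash}
Let $0<\eps\le1$. Every instance with $\eps$-additive valuations admits an EF$k$ and PO allocation for $k=1+\lceil4\eps m\rceil$. In particular, EF2 and PO are compatible when $4\eps m\le1$.
\end{theorem}

\begin{proof}
If $m<n$, give one good to each of $m$ agents and apply Pareto improvements. These agents keep nonempty bundles, so the resulting PO allocation is EF1.

If $m\ge n$, let $X$ maximize $\prod_i v_i(X_i)$. The product is positive, so $X$ is PO. Let $w_i$ be the additive valuation associated with $v_i$. Fix $i\ne j$ with $|X_j|>k$, and put $x_g=w_i(g)/v_i(X_i)$ for $g\in X_j$. Moving $g$ to agent $i$ cannot increase the product. Hence
\[
\frac{x_g}{1+x_g}\le\frac{v_j(g\mid X_j-g)}{v_j(X_j)}\le(1+\eps)\frac{w_j(g)}{w_j(X_j)}.
\]
Let $K\subseteq X_j$ consist of $k$ goods with the largest $x_g$. Put $x=\min_{g\in K}x_g$ and $R=\sum_{g\in X_j\setminus K}x_g$, so that $R\le mx$. Summing over $X_j$ gives $(kx+R)/(1+x)\le1+\eps$. Since $k-1-\eps\ge3\eps m$,
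\[
1+\eps\ge R+(k-1-\eps)x\ge(1+3\eps)R\ge(1+\eps)^2R.
\]
Therefore $v_i(X_j\setminus K)\le(1+\eps)R\,v_i(X_i)\le v_i(X_i)$.
\end{proof}

\section{Hardness with Almost Equal Marginal Values}\label{sec:hard}

A single construction shows that the bounds of Section~\ref{sec:exist} have the right order and settles the complexity of the existence problem. As in~\cite{Teh26}, valuations are given by descriptions, such as circuits, that can be evaluated in polynomial time.

\begin{theorem}\label{thm:hard}
Fix $n\ge2$, $k\ge1$ and $0<\eps\le1$. Consider $n$-agent instances with submodular valuations whose marginal values all lie in $[1,1+\eps]$.
\begin{enumerate}[label=\textup{(\roman*)},itemsep=0.1em]
\item Some such instance with at most $C_nk/\eps$ goods has no EF$k$ and PO allocation, where $C_n$ depends only on $n$.
\item Deciding whether such an instance has an EF$k$ and PO allocation is $\Sigma_2^p$-complete.
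\end{enumerate}
\end{theorem}

\begin{proof}
The problem lies in $\Sigma_2^p$: guess an EF$k$ allocation and check that no allocation dominates it. For hardness, we reduce from deciding whether
\[
\exists x\in\{0,1\}^\ell\ \ \forall y\in\{0,1\}^\ell:\ \varphi(x,y)
\]
holds for a Boolean formula $\varphi$ with $\ell\ge1$. This problem is $\Sigma_2^p$-complete~\cite{Stockmeyer}. We may assume that $\eps$ is rational. The notation below is independent of Sections~\ref{sec:three} and~\ref{sec:many}.

\proofpart{Construction.}
Set
\[
c=3nk,\quad a=4n^3c,\quad r=\max\{\ell,\lceil2000n^3a/\eps\rceil\},\quad t=10n^2r,\quad m=nt+1-a.
\]
The goods include disjoint sets $D_0,D_1,\dots,D_n$ of $2nr$ goods each. Here $D_i$ corresponds to agent $i\in\{1,\dots,n\}$, and $D_0$ is an additional set. Their union $H$ has at most $3n^2r$ goods. For each $q\in\{1,\dots,\ell\}$ there are also $n$ \emph{code goods} $z_{q,1},\dots,z_{q,n}$ and one good $o_q$. The remaining goods, of which there are at least $t$, are \emph{filler}.

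Write $(z)_+=\max\{z,0\}$ and $d_i(S)=|(S\cap H)\mathbin{\triangle}(H\setminus D_i)|$. The \emph{base value} of $S$ is
\begin{equation}\label{eq:base}
b_i(S)=|S|+a\Bigl(1-\frac{d_i(S)}r\Bigr)_+^2+c\Bigl(\frac{|S\cap D_i|}r-1\Bigr)_+^2.
\end{equation}
The last term is at most $c(2n-1)^2\le a/n-2$. Call $S$ a \emph{peak} for $i$ if $d_i(S)=0$.

A bundle $S$ has \emph{code $x\in\{0,1\}^\ell$ for agent $i$} if its code goods are exactly the goods $z_{q,i+x_q}$, for $1\le q\le\ell$. Second indices are read modulo $n$. Let $\langle x\rangle$ be the integer with binary digits $x$, and put
\[
\kappa_1(x)=1+\langle x\rangle,\qquad\kappa_2(x)=2^\ell-\langle x\rangle,\qquad\kappa_i(x)=1\quad(i\ge3).
\]
Let $\kappa_i(S)=\kappa_i(x)$ if $S$ has code $x$ for $i$, and $\kappa_i(S)=0$ if it has no code. Let $y(S)$ be the indicator vector of the goods $o_q$ in $S$. Define
\[
e_i(S)=\begin{cases}
1&\text{if $S$ is a peak for $i$ with $b_i(S)\le t$ and code $x$, and $\varphi(x,y(S))$ is false,}\\
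-1&\text{if $S$ is any other peak for $i$,}\\
0&\text{if $S$ is not a peak for $i$.}
\end{cases}
\]
Finally, put $h_i=4\kappa_i+e_i$ and $v_i=b_i+h_i/(2^{\ell+4}r^2)$. Base values are multiples of $1/r^2$, and any two values of $h_i$ differ by at most $2^{\ell+3}$. Thus $v_i$ ranks bundles lexicographically by $(b_i,h_i)$.

\proofpart{Valuation properties.}
We have $v_i(\varnothing)=0$. Both $d_i(S)$ and $|S\cap D_i|$ are affine in the indicator vector of $S$, with coefficients in $\{0,\pm1\}$. Adding a good changes the last two terms of~\eqref{eq:base} by at most $2a/r$ and $4nc/r$, respectively. So every marginal of $b_i$ or $v_i$ is within $3a/r\le\eps/100$ of $1$. The derivative of $(z)_+^2$ is $2$-Lipschitz, which gives
\[
v_i(g\mid S+g')-v_i(g\mid S)\le(2a+2c+1)/r^2\le3a/r^2.
\]
Apply Lemma~\ref{lem:concave} with $\beta=1/2$ and $\gamma=3a/r^2$. Since $v_i(M)\le2m\le20n^3r$, we have $\theta\le480n^3a/r\le\eps/4$. After division by $(1-\eps/100)(1-\eps/4)$, the valuation $\tilde v_i$ is submodular and has all marginals in $[1,1+\eps]$. The reduction outputs these valuations, whose descriptions can be written down in polynomial time. They rank bundles as the $v_i$ do, so we continue to work with the $v_i$.

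\proofpart{Two facts about base values.}
The following hold in every allocation $X$.
\begin{enumerate}[label=(F\arabic*),leftmargin=3em]
\item We have $\sum_i\lceil b_i(X_i)\rceil\le m+a$. Moreover, $\sum_i b_i(X_i)=m+a$ if and only if some agent $i$ holds a peak. In that case she is the only such agent, $b_i(X_i)=|X_i|+a$, and $b_j(X_j)=|X_j|$ for $j\ne i$.

To see this, suppose that $d_i(X_i)<r$ for some $i$. Then every agent $j$, including $i$, holds fewer than $r$ goods of $D_j$. Every $j\ne i$ also holds fewer than $r$ goods of $D_0$, and so has $d_j(X_j)\ge r$. The only nonzero quadratic term is therefore agent $i$'s middle term in~\eqref{eq:base}. It is at most $a$, with equality exactly at a peak. If there is no such $i$, all middle terms vanish, and $\sum_i\lceil b_i(X_i)\rceil\le m+nc(2n-1)^2<m+a$.

\item If agent $i$ holds a peak and $b_i(X_i)\le t$, then $X$ is not EF$k$.

Indeed, the other agents hold more than $(n-1)t$ goods, and one of them holds at least $2r$ goods of $D_i$. Thus $\sum_{j\ne i}b_i(X_j)\ge(n-1)t+c$, and $b_i(X_j)\ge t+3k$ for some $j\ne i$. Deleting $k$ goods lowers this value by at most $2k$.
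\end{enumerate}

\proofpart{Forward direction.}
Suppose that $\varphi(x,y)$ holds for some $x$ and all $y$. Put $s=t-a/(2n)$. Give every agent her code goods for $x$. Give agent $1$ the set $H\setminus D_1$ and enough filler to reach $s-a/2+1$ goods. Divide the rest so that every other agent has $s$ goods. Call this allocation $X$.

Agent $1$ has base value $s+a/2+1$, and her base value for any other bundle is less than $s+a/2$. An agent $j\ne1$ has base value $s$. Her base value for $X_1$ is at most $s-a/2+1+(a/n-2)<s$. For any other bundle with one good deleted, it is $s-1$. So $X$ is EF1.

Suppose that $X'$ makes no agent worse off. By (F1), all base values are unchanged and some agent holds a peak in $X'$. Hence $h_j(X'_j)\ge h_j(X_j)$ for all $j$. Since $|e_j|\le1$, this gives $\kappa_j(X'_j)\ge\kappa_j(x)\ge1$, so every agent has a code.

If agent $j$'s code has a $1$ in position $q$, she holds $z_{q,j+1}$, and so agent $j+1$'s code also has a $1$ there. Going around the cycle, all codes agree. The inequalities for agents $1$ and $2$ show that the common code is $x$. The agent holding a peak therefore has $e_j(X'_j)=-1$. She must be agent $1$, since anyone else would be worse off. Thus all utilities are unchanged, and $X$ is PO.

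\proofpart{Reverse direction.}
Suppose that for every $x$ some $y$ falsifies $\varphi(x,y)$. Let $X$ be EF$k$. By (F2), $e_j(X_j)\le0$ for every $j$. Some bundle has at least $t-a$ goods, and all marginals lie in $[0.99,1.01]$. Since $a+k\le2r$, EF$k$ gives
\begin{equation}\label{eq:size}
|X_j|\ge t/2\ge a+|H|+2\ell\qquad\text{for every }j.
\end{equation}

Let $x$ be agent $1$'s code if she has one. Otherwise let it be agent $2$'s code if she has one, and choose it arbitrarily if neither does. When both have codes, agent $1$'s code is coordinatewise at most agent $2$'s, as above. In all cases, $\kappa_j(x)\ge\kappa_j(X_j)$ for every $j$. Choose $y$ with $\varphi(x,y)$ false.

By (F1), there are integers $U_j\ge b_j(X_j)$ with sum $m+a=nt+1$. Choose $i$ with $U_i\le t$. Give every agent her code goods for $x$. Give agent $i$ the set $H\setminus D_i$, the goods $o_q$ with $y_q=1$, and enough filler to reach $U_i-a$ goods. Divide the rest so that each $j\ne i$ has $U_j$ goods. This is possible by~\eqref{eq:size}, since $U_j\ge|X_j|$.

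In the resulting allocation $X'$, we have $b_j(X'_j)=U_j$ for every $j$. Also $h_j(X'_j)=4\kappa_j(x)\ge h_j(X_j)$ for $j\ne i$, and $h_i(X'_i)=4\kappa_i(x)+1>h_i(X_i)$. So $X'$ dominates $X$. This proves (ii).

For (i), take $\ell=1$ and let $\varphi$ be identically false. Then $m\le10n^3r=O(n^{10}k/\eps)$.
\end{proof}

Clearing denominators makes these valuations integer-valued. The case $n=3$, $k=1$ thus answers the complexity question of~\cite{Teh26}. The table in the introduction also follows: its lower bounds are Theorems~\ref{thm:two} and~\ref{thm:nash}, and its upper bounds are Theorems~\ref{thm:three}, \ref{thm:many} and~\ref{thm:hard}(i).

\section{Conclusion}

With three or more agents, no positive bound on curvature guarantees an EF1 and PO allocation, even if the bound may depend on the number of goods. Breaking ties in a fixed additive instance is enough to lose existence. With two agents, or with two deletions in place of one, a relative variation of order $1/m$ in the marginal values can be tolerated, and this order is best possible for each fixed number of agents.

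Two questions remain. First, the Pareto improvements in Sections~\ref{sec:three} and~\ref{sec:many} may leave some agents indifferent. We do not know whether the same instability occurs for weak Pareto optimality, or when every tie must be broken. Second, we have not minimized the number of goods, which is very large in Section~\ref{sec:many}. It would be interesting to find the smallest additive instance in which tie-breaking makes EF1 and PO incompatible.

\end{document}
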